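\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator*{\esssup}{esssup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}

\title{First-Order BSPDEs without Concavity:\\ Noise Can Prevent Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bender and Dokuchaev showed that the first-order backward SPDE of a swing option has a classical solution. Their problem is concave and one-dimensional, and without concavity first-order Hamilton--Jacobi equations develop shocks. We prove that noise in the coefficients can prevent this. We consider first-order backward SPDEs in any dimension, with Lipschitz data and no convexity or concavity assumption. The Hamiltonian $H(t,x,y,p)$ is evaluated along a Gaussian process $x=X(t)$ which is independent of the other data. We assume that $\nabla_xH$ is continuous and one-to-one in $p$, and that the forward curve of $X$ can move in a dense set of directions over short times. Then there is a unique classical solution: almost surely, it is continuously differentiable in space at every time before maturity. The noise may be arbitrarily small, have smooth paths and be generated by a single Brownian motion. The conclusion can fail if $X$ is itself a Brownian motion or an Ornstein--Uhlenbeck process. For a swing option with smooth non-concave penalties in place of the volume constraint, one independent Ornstein--Uhlenbeck factor in the cashflow is nevertheless enough.
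\\[0.2cm] \emph{Keywords:} Backward SPDE, Hamilton--Jacobi equation, regularization by noise, stochastic optimal control, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 35F21; 49L20; 91G20.
\end{abstract}

\section{Introduction}

We consider the first-order backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{BSPDE}
J(t,y)=E_t\left[g(y)+\int_t^T H(s,X(s),y,\nabla J(s,y))\,ds\right],\quad t\in[0,T],\ y\in\R^d,
\end{equation}
where $E_t=E[\,\cdot\,|\F_t]$ and $\nabla$ is the gradient in $y$. Equations of this type are the stochastic Hamilton--Jacobi--Bellman equations of \citet{Peng} for a state which does not diffuse. In swing option pricing, $y$ is the volume exercised so far and the Hamiltonian is $L(S(t)+p)_+$, where $S$ is the cashflow and $L$ the maximal exercise rate.

\citet{BD1} derived this equation for a swing option with a volume constraint. In \citet{BD2} they proved that it has a classical solution, i.e.\ one which is continuously differentiable in $y$, if the cashflow is left-continuous in expectation. Their argument uses that $d=1$ and that the value function is concave. How far does classical solvability extend beyond this case? For deterministic coefficients, characteristics cross once concavity is given up, and the gradient develops jumps (shocks) even if the data are smooth. The purpose of this paper is to show that a suitable random coefficient removes all shocks, in any dimension and even for non-convex Hamiltonians.

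Our \emph{standing assumptions} are as follows. The probability space is the product of an arbitrary space $\Omega^0$, with a right-continuous filtration $\mathbb F^0$, and the canonical space of independent Brownian motions $W=(W_n)_{n\ge1}$. The completed product filtration $\mathbb F=(\F_t)$ satisfies the usual conditions. The $\R^m$-valued process
\[
X(s)=\sum_n\int_0^s\sigma_n(r,s)\,dW_n(r),\qquad \sup_s\sum_n\int_0^s|\sigma_n(r,s)|^2dr<\infty,
\]
has deterministic kernels $\sigma_n$ and continuous paths. The data may be random through $\Omega^0$: $H(t,x,y,p)$ is $\mathbb F^0$-progressive, $g(y)$ is $\F^0_T$-measurable, and $E[|g(0)|+\int_0^T|H(s,0,0,0)|ds]<\infty$. For a constant $K_0$,
\begin{equation}\label{Lip}
|g(y)-g(y')|\le K_0|y-y'|,\quad |H(t,x,y,p)-H(t,x,y',p)|\le K_0(1+|p|)|y-y'|.
\end{equation}
Finally, on each set $\{|p|\le R\}$, $H$ is Lipschitz in $(x,p)$, uniformly in $(t,\omega,y)$.

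We need two further conditions. The first is a twist condition on the way in which the noise enters the equation.
\begin{itemize}
\item[(T)] For every $\omega$, $\nabla_xH$ exists and is continuous on $[0,T)\times\R^m\times\R^d\times\R^d$, and $p\mapsto\nabla_xH(t,x,y,p)$ is one-to-one.
\end{itemize}
The second concerns the forward curve $s\mapsto E_t[X(s)]$. Adding a drift $\theta\in L^2([0,T];\ell^2)$ to $W$ moves $X$ by
\[
k_\theta(s)=\sum_n\int_0^s\sigma_n(r,s)\theta_n(r)\,dr .
\]
Fix $\beta\in(0,1]$. We call $k\in L^1([t,T];\R^m)$ \emph{$M$-reachable at $t$} if, for every $h\in(0,T-t]$, there is a $\theta$ which vanishes outside $[t,t+h]$ and satisfies
\begin{equation}\label{reach}
h\|\theta\|_2+\|k_\theta-k\|_1\le Mh^\beta .
\end{equation}
\begin{itemize}
\item[(N)] For some $\beta$ and every $\eta>0$ there is an $M$ with the following property. For all $0\le t<t'\le T$ and all coordinate vectors $e_i$ of $\R^m$, some curve which is $M$-reachable at $t$ lies within $L^1$-distance $\eta$ of $e_i{\bf 1}_{[t,t']}$.
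\end{itemize}
For example, (N) holds if each $\sigma_n$ is Lipschitz and, for every $t<T$, the curves $\sigma_n(t,\cdot)$ span a dense subspace of $L^1([t,T];\R^m)$. Forward curves with infinitely many factors are used for commodity markets, see \citet{BK}.

\begin{thm}\label{thm:main}
Suppose the standing assumptions, (T) and (N).\\
(i) There is an adapted random field $J$ with the following properties:
\begin{enumerate}
\item[a)] $J(t,\cdot)$ is Lipschitz, with a constant which does not depend on $(t,\omega)$.
\item[b)] Almost surely, $J(t,\cdot)\in C^1(\R^d)$ for every $t<T$, and $t\mapsto J(t,\cdot)$ is RCLL on $[0,T)$ for locally uniform convergence of functions and gradients.
\item[c)] For every $(t,y)$, equation \eqref{BSPDE} holds almost surely.
\end{enumerate}
(ii) Conversely, every progressive random field which satisfies a) and c), and is continuously differentiable in $y$ for almost every $(t,\omega)$, is a version of $J$.
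\end{thm}

We call a field with properties a)--c) a \emph{classical solution}. Two classes of Hamiltonians which satisfy (T) are
\begin{equation}\label{ham}
H_1(x+p)+f(t,y)\qquad\text{and}\qquad H_0(t,y,p)+\sum_{i=1}^dp_i\tanh x_i .
\end{equation}
In the first, $X$ is a price and $H_1$ is a Lipschitz $C^1$-function with one-to-one gradient. In the second, $X$ drives an inflow, and $H_0$ is any Hamiltonian satisfying the standing assumptions.

Condition (N) is preserved when $X$ is multiplied by $\varepsilon>0$. It also holds for some $X$ with $C^\infty$-paths which is generated by one Brownian motion (Example~\ref{ex:one}). So every Hamilton--Jacobi equation with Lipschitz data acquires a global classical solution under an arbitrarily small, smooth and spatially constant random drift. For deterministic continuous data, these solutions converge to the viscosity solution as $\varepsilon\downarrow0$ (Corollary~\ref{cor:visc}).

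The effect is due to the conditional expectation in \eqref{BSPDE}. Without it, the drift in \eqref{ham} merely translates the shocks of a Hamiltonian $H_0(p)$. Neither (T) nor (N) can be omitted. In particular, the theorem is false for a Brownian motion or an Ornstein--Uhlenbeck process $X$ (Examples \ref{ex:twist} and~\ref{ex:markov}).

The swing Hamiltonian with a noisy price does not satisfy (T). In dimension one, however, an order argument replaces the twist, and a single factor suffices.

\begin{thm}\label{thm:swing}
Let $d=m=1$ and $X(s)=c\int_0^se^{-\alpha(s-r)}dW_1(r)$ with $c,\alpha>0$. Suppose that $g$ and $H=L(S(t)+x+p)_++f(t,y)$ satisfy the standing assumptions, where $L>0$, $S$ and $f$ are $\mathbb F^0$-progressive, and $E\int_0^T|S(s)|ds<\infty$. Suppose that the first two $y$-derivatives of $f$ and $g$ are bounded by a constant. Then the option value
\[
\esssup_{0\le u\le L}E_t\left[\int_t^T\big(u(s)(S(s)+X(s))+f(s,Y(s))\big)ds+g(Y(T))\right],
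\]
where $Y(s)=y+\int_t^su(r)dr$, has a version which is the unique classical solution of \eqref{BSPDE}. Its $y$-derivative is $\frac14$-H\"older in $y$, uniformly in $t<T$ and $\omega$.
\end{thm}

These theorems do not contain the result of \citet{BD2}, which has a hard volume constraint and needs no Gaussian factor. For control problems we characterize the optimal controls by a feedback relation, but we do not prove that they exist.

For degenerate stochastic Hamilton--Jacobi equations, the general results we know of concern generalized solutions, see \citet{QW,CS,Qiu}. The same is true for Markovian swing options with penalties, see \citet{BCV}. Classical solutions are available under uniform parabolicity \citep{LTY}. Regularity in directions reached by the noise is studied in \citet{Kry} and, by partial smoothing, in \citet{GM}. In \eqref{BSPDE} the state carries no diffusion at all. \citet{CPP} prove smoothness for a related scalar Markovian equation under a nondegeneracy condition on the solution itself. For forward equations, \citet{FGP} show that transport noise regularizes linear transport, and observe that it does not help for nonlinear equations of Burgers type. \citet{GG} obtain second derivative bounds at certain random times from a rough quadratic term. To our knowledge, Theorem~\ref{thm:main} is the first result on global classical solvability for a general class of non-convex first-order BSPDEs.

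Two of our tools have precedents. We use a probabilistic form of the adjoint method of \citet{Evans}. We also compare the solution with Gaussian averages on all small time scales, as \citet{FP} and \citet{DR} do for densities. The interplay of order and noise in Theorem~\ref{thm:swing} is related to the equilibrium selection result of \citet{FrP}.

The paper is organized as follows. Section~2 introduces an approximating equation and its random characteristics. In Section~3 we prove uniqueness and reduce existence to an equicontinuity estimate for the approximate gradients. This estimate is the core of the paper and is proved in Section~4. Section~5 treats control problems and swing options, and Section~6 contains the examples.

\section{An approximating equation}

Only the standing assumptions are used in this section and the next.

We first normalize the data. Put $\Lambda(t)=(K_0+2)e^{K_0(T-t)}-2$ and $\Lambda=\Lambda(0)$. Fix $R\ge\Lambda+2$, and let $\Pi$ be the projection onto $\{|p|\le R\}$. If $H$ is globally Lipschitz, we take $R=\infty$. We replace $g$ by $g-g(0)$ and $H$ by
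\[
H(t,x,y,\Pi p)-H(t,x,0,0).
\]
For $R$-Lipschitz solutions this amounts to subtracting the process $E_t[g(0)+\int_t^TH(s,X(s),0,0)ds]$, which does not depend on $y$. The new $H$ satisfies \eqref{Lip} and is $K$-Lipschitz in each of $x,y,p$ for some constant $K$. If (T) held before, it still holds on $\{|p|\le R\}$.

Let $\tau_\theta$ be the shift which adds $\int_0^\cdot\theta\,dr$ to $W$. It leaves $H$ and $g$ unchanged, and $X\circ\tau_\theta=X+k_\theta$. If $\theta$ vanishes outside $[t,t']$ and $\xi$ is bounded, the Cameron--Martin theorem gives
\begin{equation}\label{CM}
E_s[\xi\circ\tau_\theta]=E_s[\xi]\circ\tau_\theta\quad(s\ge t'),\qquad
\big|E_t[\xi\circ\tau_\theta]-E_t[\xi]\big|\le\|\xi\|_\infty\|\theta\|_2 .
\end{equation}
Indeed, the Cameron--Martin density is $\F_{t'}$-measurable and independent of $\F_t$. By Pinsker's inequality its $L^1$-distance from $1$ is at most $\|\theta\|_2$.

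We regard random fields as processes in the separable Banach space $\B$ of continuous functions $w$ with $e^{-|y|}w(y)\to0$ at infinity, normed by $\|w\|=\sup_ye^{-|y|}|w(y)|$. In this space, closed martingales have RCLL versions, and $E_t$ commutes with evaluation at $\F_t$-measurable points.

Let $0<\delta\le\frac12$. From now on, constants $C$ are deterministic and do not depend on $\delta$. Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$. Put $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$ and $\kappa=2K/\delta$. For $|B|\le K$, the function
\[
\pi^B(y,y')=\rho_\delta(y-y')+\kappa^{-1}B\cdot\nabla\rho_\delta(y-y')
\]
lies between $\frac12\rho_\delta(y-y')$ and $\frac32\rho_\delta(y-y')$, because $|\nabla\rho|\le\rho$. It is a probability density in $y'$, and
\begin{equation}\label{pi}
\kappa\!\int(y'-y)\pi^Bdy'=B,\quad \kappa\!\int|y'-y|\pi^Bdy'\le C,\quad \int e^{|y'-y|}\pi^Bdy'\le1+C\delta .
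\end{equation}

Let $H_\delta$ be the convolution of $H$ in $(x,y,p)$ with a standard mollifier of radius $\sqrt\delta$, and let $g_\delta=\rho_\delta*g$. For deterministic $\psi\in L^1([0,T];\R^m)$ define
\[
\A^\psi(s,w)(y)=\kappa\,\rho_\delta*w(y)+H_\delta\big(s,X(s)+\psi(s),y,\nabla\rho_\delta*w(y)\big).
\]
By the mean value theorem,
\begin{equation}\label{mono}
\A^\psi(s,w)(y)-\A^\psi(s,w')(y)=\kappa\int\pi^B(y,y')(w-w')(y')\,dy'
\end{equation}
for some $|B|\le K$. Hence $\A^\psi(s,\cdot)$ is monotone, and it is $(\kappa+C)$-Lipschitz on $\B$. Our approximation, which is of Lax--Friedrichs type, is
\begin{equation}\label{scheme}
V^\psi(t)=E_t\left[g_\delta+\int_t^T\big(\A^\psi(s,V^\psi(s))-\kappa V^\psi(s)\big)ds\right].
\end{equation}
With an integrating factor it takes the equivalent form
\begin{equation}\label{scheme2}
V^\psi(t)=E_t\left[e^{-\kappa(T-t)}g_\delta+\int_t^Te^{-\kappa(s-t)}\A^\psi(s,V^\psi(s))\,ds\right].
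\end{equation}

\begin{lem}\label{lem:scheme}
Equation \eqref{scheme} has a unique bounded adapted RCLL solution in $\B$. Moreover:\\
(i) $V^\psi(t)$ is $\Lambda$-Lipschitz. Its gradient is Lipschitz with a deterministic constant depending on $\delta$.\\
(ii) $|V^\psi(t,y)-V^{\psi'}(t,y)|\le K\int_t^T|\psi-\psi'|\,ds$.\\
(iii) If $\theta$ vanishes after $t$, then $V^\psi(t)\circ\tau_\theta=V^{\psi+k_\theta}(t)$.
\end{lem}
\begin{proof}
The Picard iteration for \eqref{scheme2}, started at zero, converges to the unique bounded solution. We check the assertions for the iterates. If $w$ is $\Lambda(s)$-Lipschitz, then
\begin{equation}\label{gradA}
\nabla\A^\psi(s,w)(y)=\kappa\int\pi^B(y,y')\nabla w(y')\,dy'+\nabla_yH_\delta,\qquad B=\nabla_pH_\delta .
\end{equation}
This is bounded by $\kappa\Lambda(s)+K_0(2+\Lambda(s))=\kappa\Lambda(s)-\Lambda'(s)$. Every absolutely continuous function $c$ satisfies
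\[
e^{-\kappa(T-t)}c(T)+\int_t^Te^{-\kappa(s-t)}(\kappa c(s)-c'(s))\,ds=c(t).
\]
So the next iterate is $\Lambda(t)$-Lipschitz. The second derivatives of $g_\delta$ and $\A^\psi(s,w)$ are bounded in terms of $\delta$, and (i) follows. The same identity with $c(s)=K\int_s^T|\psi-\psi'|\,dr$, together with \eqref{mono}, gives (ii). By \eqref{CM}, the relation in (iii) passes from one iterate to the next at all times $s\ge t$.
\end{proof}

Write $V=V^0$ and $\A=\A^0$. Let $B(s,y)$, $Q(s,y)$ and $G(s,y)$ denote $\nabla_pH_\delta$, $\nabla_xH_\delta$ and $\nabla_yH_\delta$, evaluated at $(s,X(s),y,\nabla\rho_\delta*V(s,y))$. All three are bounded by $K$.

We enlarge the probability space by an independent Poisson process of rate $\kappa$ with uniformly distributed marks, and denote the enlarged filtration by $(\G_t)$. The symbol $E_t$ still means conditioning on $\F_t$. The \emph{characteristic} $Y^{t,y}$ starts from $y$ at time $t$ and is constant between the Poisson times. At a Poisson time $s$ it jumps from its position $z$ to a point with density $\pi^{B(s,z)}(z,\cdot)$, generated from the mark. If $d=1$, we use the quantile transform for this. For fixed $\omega$ the characteristic is a Markov process with generator
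\[
\mathcal L(s)w(y)=\kappa\int\pi^{B(s,y)}(y,y')(w(y')-w(y))\,dy' .
\]

\begin{lem}\label{lem:FK}
Let $\gamma$ be a bounded $\F_T$-measurable field, and let $F$ be a progressive field dominated by a deterministic integrable function of time. Suppose that both are continuous in $y$. Then
\begin{equation}\label{lin}
Z(t)=E_t\left[\gamma+\int_t^T\big(\mathcal L(s)Z(s)+F(s)\big)ds\right]
\end{equation}
has a unique bounded solution in $\B$. For $Y=Y^{t,y}$ and $r\ge t$,
\begin{equation}\label{FK}
Z(r,Y(r))=E\left[\left.\gamma(Y(T))+\int_r^TF(s,Y(s))\,ds\,\right|\G_r\right].
\end{equation}
\end{lem}
\begin{proof}
Uniqueness follows from Gronwall's lemma, since $\mathcal L(s)$ is uniformly bounded on $\B$. Let $\hat Z(t,y)$ be the expectation of $\gamma(Y^{t,y}(T))+\int_t^TF(s,Y^{t,y}(s))ds$ over the marked Poisson process alone. Conditioning on the first jump shows that $\hat Z$ is continuous in $y$ and solves \eqref{lin} without the conditional expectation. As $\mathcal L(s)$ is $\F_s$-measurable, $Z(t)=E_t[\hat Z(t)]$ solves \eqref{lin}. By the Markov property for fixed $\omega$, the right-hand side of \eqref{FK} equals $E[\hat Z(r,Y(r))|\G_r]$. This is $Z(r,Y(r))$, because the Poisson process is independent of $\F_T$.
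\end{proof}

For $k\in L^1$ let $Z^k$ be the solution of \eqref{lin} with $\gamma=0$ and $F=k\cdot Q$. It is linear in $k$, and $|Z^k(t,y)|\le K\int_t^T|k|\,ds$. For $\lambda>0$ we put $D^k_\lambda=(V^{\lambda k}-V)/\lambda$.

\begin{lem}\label{lem:adjoint}
(i) As $\lambda\downarrow0$, $D^k_\lambda\to Z^k$ uniformly.\\
(ii) Let $Y=Y^{t,y}$, $p(s)=\nabla V(s,Y(s))$ and $\bar p(s)=(\rho_\delta*\nabla V)(s,Y(s))$. Then $\mathcal M(s)=p(s)+\int_t^sG(r,Y(r))dr$ is an RCLL martingale which is bounded by $C$, and
\begin{equation}\label{energy}
E_t\int_t^T|\bar p(s)-p(s)|^2ds\le C\delta .
\end{equation}
\end{lem}
\begin{proof}
(i) By the mean value theorem, $D^k_\lambda$ solves the equation for $Z^k$ with $B$ and $Q$ replaced by averages $B_\lambda$ and $Q_\lambda$ of $\nabla_pH_\delta$ and $\nabla_xH_\delta$ along a segment. Lemma~\ref{lem:scheme}(ii) shows that $|D^k_\lambda|\le K\|k\|_1$ and
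\[
|B_\lambda-B|+|Q_\lambda-Q|\le\min\{4K,\,C_{\delta,k}\lambda(1+|k(s)|)\}.
\]
The difference $D^k_\lambda-Z^k$ solves \eqref{lin} with $\gamma=0$ and source $k\cdot(Q_\lambda-Q)+(B_\lambda-B)\cdot\nabla\rho_\delta*D^k_\lambda$. The supremum of this source over $(\omega,y)$ tends to zero in $L^1(ds)$. Now apply \eqref{FK}.

(ii) By \eqref{gradA}, $\nabla V$ solves \eqref{lin} with $\gamma=\nabla g_\delta$ and $F=G$. So $\mathcal M$ is a martingale by \eqref{FK}. It is bounded and RCLL by Lemma~\ref{lem:scheme}(i). Almost surely, $V$ does not jump at a Poisson time. Summing the squared jumps of $\mathcal M$ at these times therefore gives
\[
E_t\int_t^T\kappa\int\pi^{B(s,Y(s))}(Y(s),y')\,|\nabla V(s,y')-p(s)|^2\,dy'\,ds\le C .
\]
Since $\pi^B\ge\rho_\delta/2$, Jensen's inequality yields \eqref{energy}.
\end{proof}

\section{Uniqueness and a criterion for existence}

In this section we write $V_\delta$ for $V$. Consider the following equicontinuity property.
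\begin{itemize}
\item[(E)] For all $T'<T$ and $N>0$ there are numbers $\ell_j\in(0,\frac12]$ and random variables $\xi_j\to0$ a.s.\ such that, for each $\delta\le\ell_j$, almost surely
\[
|\nabla V_\delta(t,y)-\nabla V_\delta(t,y')|\le\xi_j\quad\text{for all }t\le T',\ |y|\le N,\ |y-y'|\le\ell_j .
\]
\end{itemize}

\begin{thm}\label{thm:crit}
(i) Under the standing assumptions there is, up to versions, at most one random field with the properties in Theorem~\ref{thm:main}(ii).\\
(ii) If (E) holds, then $V_\delta$ converges in $\B$, uniformly in time and in probability, to a classical solution.
\end{thm}

The proof relies on a stability estimate which is uniform in $\delta$.

\begin{lem}\label{lem:stab}
Let $J_1,J_2,\Psi_1,\Psi_2$ be bounded progressive processes in $\B$ with
\[
J_i(t)=E_t\left[J_i(T)+\int_t^T\big(\A(s,J_i(s))-\kappa J_i(s)+\Psi_i(s)\big)ds\right].
\]
Then $\|J_1(t)-J_2(t)\|\le C\,E_t\big[\|J_1(T)-J_2(T)\|+\int_t^T\|\Psi_1-\Psi_2\|\,ds\big]$.
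\end{lem}
\begin{proof}
Fix $A\in\F_t$ and put $\phi(s)=e^{-\kappa s}E[{\bf 1}_A\|J_1(s)-J_2(s)\|]$ for $s\ge t$. Writing the equations in the form \eqref{scheme2}, we get
\[
\phi(s)\le\phi(T)+\int_s^T\Big((\kappa+C)\phi(r)+e^{-\kappa r}E[{\bf 1}_A\|\Psi_1(r)-\Psi_2(r)\|]\Big)dr .
\]
Apply Gronwall's lemma and multiply by $e^{\kappa t}$. All factors containing $\kappa$ cancel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
For a Lipschitz function $w\in C^1$ define the consistency error
\[
\mathcal R_\delta(s,w)=\A(s,w)-\kappa w-H(s,X(s),\cdot,\nabla w).
\]
Since $\rho$ is symmetric and $\kappa\delta=2K$,
\begin{equation}\label{cons}
|\mathcal R_\delta(s,w)(y)|\le C\sqrt\delta+C\int(1+|z|)\rho(z)\sup_{|z'|\le\delta|z|}|\nabla w(y+z')-\nabla w(y)|\,dz .
\end{equation}

(i) Given two such fields $J_1,J_2$, choose $R$ larger than their Lipschitz constants. After the normalization they are bounded in $\B$, by \eqref{BSPDE}. They satisfy the equation in Lemma~\ref{lem:stab} with $\Psi_i(s)=-\mathcal R_\delta(s,J_i(s))$. By \eqref{cons}, these errors are uniformly bounded, and for almost every $(s,\omega)$ they tend to zero locally uniformly in $y$. Hence $E\int_0^T\|\Psi_i\|\,ds\to0$, and $J_1(t)=J_2(t)$ almost surely.

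(ii) The errors $\mathcal R_\delta(s,V_{\delta'}(s))$ are bounded by $C$. For $s\le T'$, $|y|\le N$ and $\delta'\le\ell_j$, they are bounded by
\[
C\Big(\sqrt\delta+\xi_j+\int_{\delta|z|>\ell_j}(1+|z|)\rho(z)\,dz\Big).
\]
Let first $\delta,\delta'\downarrow0$, then $j\to\infty$, and finally $N\to\infty$ and $T'\uparrow T$. We obtain
\begin{equation}\label{cons2}
\lim_{\delta,\delta'\downarrow0}E\int_0^T\|\mathcal R_\delta(s,V_{\delta'}(s))\|\,ds=0 .
\end{equation}
Now $V_{\delta'}$ solves the equation with parameter $\delta$ up to the error $\mathcal R_{\delta'}(s,V_{\delta'}(s))-\mathcal R_\delta(s,V_{\delta'}(s))$, and $\|g_\delta-g\|\le C\delta$. By Lemma~\ref{lem:stab} and Doob's inequality, $\sup_t\|V_\delta(t)-V_{\delta'}(t)\|\to0$ in probability. The limit $J$ satisfies a).

Pass to a sequence along which the convergence is almost sure. For $\delta\le\ell_j$, $t\le T'$ and $|y|\le N$, each partial derivative of $V_\delta$ differs by at most $\xi_j$ from the difference quotient with step $\ell_j$. So the gradients converge almost surely, uniformly on compact subsets of $[0,T)\times\R^d$. Each $V_\delta$ is RCLL in $C^1$ by Lemma~\ref{lem:scheme}(i), and b) follows. Passing to the limit in \eqref{scheme} with the help of \eqref{cons2} gives c).
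\end{proof}

\section{Regularity of the solution}

By Theorem~\ref{thm:crit}, the following result completes the proof of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:reg}
Under the standing assumptions, (T) and (N) imply (E).
\end{thm}

We first explain the idea. During a time $h$ the nonlinear part of the equation changes the solution by $O(h)$. During the same time the noise blurs much larger displacements of the forward curve. So the solution is differentiable with respect to the forward curve, and this derivative is continuous in $y$. The derivative with respect to the short end of the curve is approximately $\nabla_xH(t,X(t),y,\nabla V)$, and by (T) this quantity determines $\nabla V$.

The last step needs the gradient to be nearly constant along a characteristic. This may fail on any given time scale, because $\mathbb F^0$ is arbitrary and $H$ is not convex. But the gradient is essentially a bounded martingale, so it is nearly constant on most scales.

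\begin{lem}\label{lem:key}
Suppose the standing assumptions, and let $k$ be $M$-reachable at $t$. Then, almost surely,
\[
|Z^k(t,y)-Z^k(t,y')|\le C'|y-y'|^{\beta/2}\qquad\text{whenever }|y-y'|\le T-t .
\]
The constant $C'$ depends on $M$, $\beta$ and a bound for $\|k\|_1$, but not on $\delta$ or $t$.
\end{lem}
\begin{proof}
For $h\in(0,T-t]$ choose $\theta_h$ as in \eqref{reach}, and put
\[
k_h=k_{\theta_h},\qquad d_h(y)=E_t[Z^{k_h}(t+h,y)].
\]
We claim that, for all $\lambda>0$,
\begin{equation}\label{claim}
|D^k_\lambda(t,y)-d_h(y)|\le C'\big(h/\lambda+h^\beta+\lambda h^{\beta-1}\big).
\end{equation}

For $\Lambda$-Lipschitz $w$ we have $\kappa|\rho_\delta*w-w|\le C$. So the integrands in \eqref{scheme} for $\psi=\lambda k$ and $\psi=0$ differ by at most $C+K\lambda|k(s)|$. As $|k_h|\le C\|\theta_h\|_2$, \eqref{reach} gives $\int_t^{t+h}|k|\,ds\le C'h^\beta$. Therefore
\[
\big|D^k_\lambda(t,y)-E_t[D^k_\lambda(t+h,y)]\big|\le Ch/\lambda+C'h^\beta .
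\]
By Lemma~\ref{lem:scheme}(ii), $|D^k_\lambda(t+h,y)-D^{k_h}_\lambda(t+h,y)|\le KMh^\beta$. Next, Lemma~\ref{lem:scheme}(iii) and a telescoping sum show that, for every $n$,
\[
D^{k_h}_\lambda(t+h,y)=\frac1n\sum_{j=0}^{n-1}D^{k_h}_{\lambda/n}(t+h,y)\circ\tau_{j\lambda\theta_h/n}.
\]
We apply \eqref{CM} to each term, and let $n\to\infty$ using Lemma~\ref{lem:adjoint}(i). This yields
\[
\big|E_t[D^{k_h}_\lambda(t+h,y)]-d_h(y)\big|\le K\|k_h\|_1\,\lambda\|\theta_h\|_2\le C'\lambda h^{\beta-1},
\]
and \eqref{claim} is proved.

Now take $\lambda=h^{1-\beta/2}$ and use \eqref{claim} with $h$ and with $h/2$. It follows that $|d_h(y)-d_{h/2}(y)|\le C'h^{\beta/2}$. For fixed $\delta$ we have $d_h(y)\to Z^k(t,y)$ as $h\downarrow0$, by \eqref{lin} and $\|k_h-k\|_1\to0$. Summing a geometric series and using \eqref{claim} once more, we find
\[
|D^k_\lambda(t,y)-Z^k(t,y)|\le C'h^{\beta/2}\qquad\text{for }\lambda=h^{1-\beta/2}.
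\]
Finally, choose $h=|y-y'|$. Then $|D^k_\lambda(t,y)-D^k_\lambda(t,y')|\le2\Lambda h/\lambda=2\Lambda h^{\beta/2}$. This proves the estimate for fixed $y,y'$, and by continuity for all of them.
\end{proof}

\begin{lem}\label{lem:block}
Suppose (N). There is a deterministic, concave and nondecreasing function $\varpi$ with $\varpi(0+)=0$, not depending on $\delta$, with the following property. For all $r<r'$ and all characteristics $Y,Y'$ started at or before time $r$,
\[
\left|E\left[\left.\int_r^{r'}\big(Q(s,Y(s))-Q(s,Y'(s))\big)ds\,\right|\G_r\right]\right|\le\varpi(|Y(r)-Y'(r)|).
\]
\end{lem}
\begin{proof}
By \eqref{FK}, the $i$th component of the conditional expectation is $Z^{k_0}(r,Y(r))-Z^{k_0}(r,Y'(r))$ with $k_0=e_i{\bf 1}_{[r,r']}$. Given $\eta\in(0,1]$, approximate $k_0$ as in (N). Lemma~\ref{lem:key} gives
\[
|Z^{k_0}(r,y)-Z^{k_0}(r,y')|\le2K\eta+C_\eta|y-y'|^{\beta/2}
\]
for $|y-y'|\le T-r$. For larger distances the bound also holds, because $|Z^{k_0}(r,\cdot)|\le K(T-r)$. Take $\varpi(z)=m\inf_\eta(2K\eta+C_\eta z^{\beta/2})$.
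\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Fix $T'<T$, $N>0$ and $0<a\le\frac12\min\{1,T-T'\}$.

\emph{Step 1: The time scales.} By \eqref{pi} there is a constant $C_1$ with $E_t|Y^{t,y}(s)-y|\le C_1(s-t)$. Put $\nu=\lceil1/a\rceil$ and $a_0=a$. For $i=0,\dots,\nu-1$ choose $a_{i+1}\in(0,a_i/2]$ such that
\[
\varpi\big((1+2C_1)a_{i+1}\big)\le a\,a_i .
\]
Put $\ell=a\,a_\nu$. These numbers are deterministic and do not depend on $\delta$.

Let $\delta\le\ell$, $t\le T'$, $|y|\le N$ and $|y-y'|\le\ell$. We use the notation of Lemma~\ref{lem:adjoint}(ii) for $Y=Y^{t,y}$, and add a prime for $Y'=Y^{t,y'}$. Put $r_i=t+a_{i+1}$, and let $\langle\cdot\rangle_i$ denote the time average over $[r_i,t+a_i]$. This interval has length at least $a_i/2\ge a_\nu$. Since $E_t|Y(r_i)-Y'(r_i)|\le(1+2C_1)a_{i+1}$, Lemma~\ref{lem:block} and Jensen's inequality give
\begin{equation}\label{step1}
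E_t\Big|E\big[\langle Q(\cdot,Y)-Q(\cdot,Y')\rangle_i\,\big|\,\G_{r_i}\big]\Big|\le2a .
\end{equation}

\emph{Step 2: The gradient is nearly constant on most scales.} Let
\[
v_i=\big(E_t|\mathcal M(t+a_i)-\mathcal M(r_i)|^2\big)^{1/2},\qquad \eta_i=E_t\langle|\bar p-p(r_i)|\rangle_i .
\]
Martingale increments are orthogonal, so $\sum_iv_i^2\le C$. By \eqref{energy}, $\eta_i\le v_i+Ka+(C\delta/a_\nu)^{1/2}$. The same holds for $Y'$. Hence
\begin{equation}\label{step2}
\frac1\nu\sum_{i=0}^{\nu-1}(\eta_i+\eta_i')\le C\sqrt a .
\end{equation}

\emph{Step 3: Freezing the coefficients.} Put $\Gamma(q)=\nabla_xH(t,X(t),y,q)$. Let $O_a$ be the supremum of
\[
|\nabla_xH(s,x,z,q)-\nabla_xH(s_0,X(s_0),z_0,q_0)|
\]
over all $s_0\le T'$, $s\in[s_0,s_0+a]$, $|z_0|\le N$, $|q_0|\le\Lambda$, and all $x,z,q$ within distance $2\sqrt a$ of $X(s),z_0,q_0$, respectively. Then $O_a\le2K$. By (T) and the continuity of $X$, $O_a\downarrow0$ as $a\downarrow0$. Doob's inequality and monotonicity show that $O_a^*=\sup_rE_r[O_a]$ tends to zero almost surely along every decreasing null sequence.

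The mollification radius is at most $\sqrt a$. So, for $s\in[t,t+a]$,
\[
|Q(s,Y(s))-\Gamma(\bar p(s))|\le O_a+2K{\bf 1}_{\{|Y(s)-y|>\sqrt a\}} .
\]
Markov's inequality gives
\begin{equation}\label{step3}
E_t|Q(s,Y(s))-\Gamma(\bar p(s))|\le O_a^*+C\sqrt a ,
\end{equation}
and likewise for $Y'$ with the same $\Gamma$.

\emph{Step 4: Inverting the twist.} For $n\in\mathbb N$ let $c_n\ge0$ be the smallest number such that, for all $|q|,|q'|\le\Lambda$,
\[
|\Gamma(q)-\Gamma(q')|\le c_n+n|q-q'|,\qquad |q-q'|\le c_n+n|\Gamma(q)-\Gamma(q')| .
\]
It is $\F_t$-measurable. Let $\bar c_n$ be its supremum over $t\le T'$ and $|y|\le N$. By (T) and compactness, $\bar c_n\to0$ for every $\omega$. Thus $\varrho(z)=\inf_n(\bar c_n+nz)$ is a random concave nondecreasing function with $\varrho(0+)=0$, which does not depend on $\delta,a,t,y$. For random vectors $q,q'$ bounded by $\Lambda$, we apply $E_t$ to the two inequalities above and then use $c_n\le\bar c_n$. This gives
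\[
E_t|\Gamma(q)-\Gamma(q')|\le\varrho(E_t|q-q'|),\qquad E_t|q-q'|\le\varrho(E_t|\Gamma(q)-\Gamma(q')|).
\]

As $\Gamma(p(r_i))-\Gamma(p'(r_i))$ is $\G_{r_i}$-measurable, \eqref{step1} and \eqref{step3} imply
\[
E_t|\Gamma(p(r_i))-\Gamma(p'(r_i))|\le C\sqrt a+2O_a^*+\varrho(\eta_i)+\varrho(\eta_i').
\]
On the other hand, the martingale property of $\mathcal M$ and $\mathcal M'$ gives
\[
|p(t)-p'(t)|\le2Ka+E_t|p(r_i)-p'(r_i)|\le2Ka+\varrho\big(E_t|\Gamma(p(r_i))-\Gamma(p'(r_i))|\big).
\]
We average over $i$, and use the concavity of $\varrho$ and \eqref{step2}. The result is
\[
|\nabla V(t,y)-\nabla V(t,y')|\le2Ka+\varrho\big(C\sqrt a+2O_a^*+2\varrho(C\sqrt a)\big).
\]
By right-continuity in $t$ and continuity in $y,y'$, this holds for all admissible $t,y,y'$ outside one null set. The right-hand side does not depend on $\delta$, and it tends to zero almost surely along a sequence $a\downarrow0$. This is (E).
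\end{proof}

\begin{cor}\label{cor:visc}
In Theorem~\ref{thm:main}, let $H$ and $g$ be deterministic and $H$ continuous. Let $J_\varepsilon$ be the classical solution with $\varepsilon X$ in place of $X$. Let $v$ be the viscosity solution, Lipschitz in $y$, of $-\partial_tv=H(t,0,y,\nabla v)$, $v(T)=g$. Then
\[
\sup_y|J_\varepsilon(t,y)-v(t,y)|\le C\varepsilon\,E_t\int_t^T|X(s)|\,ds .
\]
\end{cor}
\begin{proof}
The terms subtracted in the normalization obey this bound, so we may use the normalized data. Let $V_\delta$ and $v_\delta$ solve \eqref{scheme} with $X+\psi$ replaced by $\varepsilon X$ and by $0$. The proof of Lemma~\ref{lem:scheme}(ii) gives $|V_\delta-v_\delta|(t,y)\le K\varepsilon E_t\int_t^T|X|\,ds$. The functions $v_\delta$ are deterministic and locally equi-Lipschitz. Their equation is monotone by \eqref{mono} and consistent by \eqref{cons}. So every limit point is a viscosity solution \citep{BS}, and equals $v$ by uniqueness \citep{CL}. Since $V_\delta\to J_\varepsilon$, the claim follows.
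\end{proof}

\section{Control problems and swing options}

Let $U$ be a compact metric space. Let $b(t,x,y,u)\in\R^d$ and $\phi(t,x,y,u)\in\R$ be $\mathbb F^0$-progressive, continuous in $u$ and uniformly Lipschitz in $(x,y)$. Suppose that $b$ is bounded and $E\int_0^T\max_u|\phi(s,0,0,u)|ds<\infty$. A progressive $U$-valued control $u$ yields the state $\dot Y=b(s,X,Y,u)$, $Y(t)=y$, and the reward
\[
I(t,y,u)=E_t\left[\int_t^T\phi(s,X(s),Y(s),u(s))\,ds+g(Y(T))\right].
\]
The Hamiltonian $H=\max_{u\in U}(p\cdot b+\phi)$ satisfies the standing assumptions.

\begin{prop}\label{prop:ver}
If \eqref{BSPDE} has a classical solution $J$ for this $H$, then $J(t,y)=\esssup_uI(t,y,u)$. A control is optimal if and only if, for almost every $(s,\omega)$, it attains the maximum in $H(s,X(s),Y(s),\nabla J(s,Y(s)))$.
\end{prop}
\begin{proof}
Take a partition $(t_j)$ of $[t,T]$. By \eqref{BSPDE},
\begin{multline*}
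J(t_j,Y(t_j))=E_{t_j}\Big[J(t_{j+1},Y(t_j))\\ +\int_{t_j}^{t_{j+1}}H\big(s,X(s),Y(t_j),\nabla J(s,Y(t_j))\big)ds\Big].
\end{multline*}
If $t_{j+1}<T$, then
\[
J(t_{j+1},Y(t_{j+1}))-J(t_{j+1},Y(t_j))=\int_{t_j}^{t_{j+1}}\nabla J(t_{j+1},Y(s))\cdot\dot Y(s)\,ds .
\]
On the last interval the left-hand side is bounded by a multiple of the mesh. We sum over $j$ and refine the partition. By b) and dominated convergence,
\[
J(t,y)-I(t,y,u)=E_t\int_t^T\big(H-\nabla J\cdot b-\phi\big)ds ,
\]
where the integrand is evaluated along $(X,Y,u)$ and is nonnegative.

It remains to make this integral small. On $[t_j,t_{j+1})$ use a measurable maximizer in $H(s,X(s),Y(t_j),\nabla J(s,Y(t_j)))$. The integrand is then at most
\[
C\big(|Y(s)-Y(t_j)|+|\nabla J(s,Y(s))-\nabla J(s,Y(t_j))|\big).
\]
All states stay in a fixed ball, so this tends to zero boundedly with the mesh.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:swing}]
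Here $H$ is globally Lipschitz, so no truncation is needed. The normalized and mollified Hamiltonian has the form
\[
H_\delta=\Phi_\delta(t,x+p)+f_\delta(t,y)+(\text{a function of }(t,x)),
\]
where $0\le\Phi_\delta'\le L\le K$ and $0\le\Phi_\delta''\le C/\sqrt\delta$. In particular, $Q-B$ does not depend on $y$.

We first show that characteristics are ordered. Since $\Phi_\delta$ is convex, $\A(s,w)-f_\delta$ is a supremum of functions $\kappa\int\pi^{B_0}(\cdot,y')w(y')dy'+\text{const}$ with constant $B_0\in[0,L]$. Thus $w''\ge-c_0$ implies $\A(s,w)''\ge-\kappa c_0-C$. As in Lemma~\ref{lem:scheme}, the Picard iteration gives $\partial_y^2V\ge-C$. Hence $\partial_yB\ge-C/\sqrt\delta\ge-\kappa/2$ for small $\delta$. For every $z$ we then have
\[
\frac{\partial}{\partial y}\int_z^\infty\pi^{B(s,y)}(y,y')\,dy'=\pi^{B(s,y)}(y,z)+\kappa^{-1}\partial_yB(s,y)\,\rho_\delta(y-z)\ge0 .
\]
So the quantile transform preserves order, and $Y=Y^{t,y}\ge Y'=Y^{t,y'}$ for $y>y'$.

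Put $\Delta(s)=E_t|Y(s)-Y'(s)|$. By the ordering and \eqref{pi}, $\Delta$ has the derivative $E_t[Q(s,Y(s))-Q(s,Y'(s))]$. Let $k(s)=e^{-\alpha s}$. By \eqref{FK} and integration by parts,
\[
Z^k(t,y)-Z^k(t,y')=k(T)\Delta(T)-k(t)(y-y')+\alpha\int_t^Tk(s)\Delta(s)\,ds .
\]
The choice $\theta_1(r)=(ch)^{-1}e^{-\alpha r}{\bf 1}_{[t,t+h]}(r)$ shows that $k$ is $M$-reachable at every $t$, with $\beta=\frac12$ and a fixed $M$. By Lemma~\ref{lem:key} and $|Z^k(t,\cdot)|\le K(T-t)$, the left-hand side is at most $C(y-y')^{1/4}$. For $y-y'\le1$, Lemma~\ref{lem:adjoint}(ii) now gives
\[
|\partial_yV(t,y)-\partial_yV(t,y')|\le C\Big(\Delta(T)+\int_t^T\Delta(s)\,ds\Big)\le C(y-y')^{1/4}.
\]
For larger distances the bound is trivial. This implies (E), and the H\"older estimate passes to the limit. Theorem~\ref{thm:crit} and Proposition~\ref{prop:ver} finish the proof.
\end{proof}

\section{Examples and counterexamples}

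We first give a criterion for (N).

\begin{lem}\label{lem:N}
Let $\varphi_n(t,s)$ be Lipschitz functions on $\{0\le t\le s\le T\}$. Suppose that, for every $t<T$, the curves $\varphi_n(t,\cdot)$ span a dense subspace of $L^1([t,T];\R^m)$. Suppose also that $\varphi_n(t,\cdot)$ is $M_n$-reachable at $t$, with a common $\beta$ and with $M_n$ independent of $t$. Then (N) holds.
\end{lem}
\begin{proof}
A finite combination $\sum_nc_n\varphi_n(t,\cdot)$ is $\sum_n|c_n|M_n$-reachable at $t$. Its distance from $e_i{\bf 1}_{[t,t']}$ in $L^1([t,T])$ is continuous on the compact set $\{0\le t\le t'\le T\}$. So finitely many combinations suffice for a given $\eta$.
\end{proof}

\begin{exmp}[Infinitely many factors]
If $\sigma_n$ is Lipschitz, then $\sigma_n(t,\cdot)$ is reachable with $\beta=\frac12$: take $\theta_n=h^{-1}{\bf 1}_{[t,t+h]}$ and all other components zero. This proves the criterion stated before Theorem~\ref{thm:main}. By the Weierstrass theorem it applies to $\sigma_n(r,s)=2^{-n}e^{-n(s-r)}$, for which $X$ is a sum of independent Ornstein--Uhlenbeck factors. For $m>1$ one takes independent copies.
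\end{exmp}

\begin{exmp}[One Brownian motion and smooth paths]\label{ex:one}
Let $(q_n)_{n\ge0}$ enumerate the monomials $e_is^l/l!$. Let $n(j)$ be the exponent of $2$ in the prime factorization of $j$, and let $\epsilon_j(r)=(-1)^{\lfloor2^jr\rfloor}$. Put $\chi(u)=e^{-1/u}$ for $u>0$ and $\chi(u)=0$ otherwise. We take
\[
\sigma_1(r,s)=\chi(s-r)\sum_{j\ge1}j^{-2}\epsilon_j(r)\,q_{n(j)}(s)
\]
and $\sigma_n=0$ for $n\ge2$. Each $s$-derivative of $\sigma_1$ is bounded, so $X$ has $C^\infty$-paths by Sobolev embedding. The curves $\varphi_n(t,s)=\chi(s-t)q_n(s)$ have dense span, because a bounded function which is orthogonal to all polynomials vanishes.

To reach $\varphi_n(t,\cdot)$, choose a dyadic interval $I\subset[t,t+h]$ of length $2^{-l}\ge\min\{h,1\}/4$ with $l\ge0$. Choose $j\in(l,l+2^{n+1}]$ with $n(j)=n$, and put $\theta_1=j^22^l\epsilon_j{\bf 1}_I$. On $I$, the function $\epsilon_j$ is orthogonal to all other $\epsilon_{j'}$. As $\chi$ is Lipschitz, we obtain
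\[
|k_\theta(s)-\varphi_n(t,s)|\le Cj^2h,\qquad h\|\theta\|_2\le Cj^2\sqrt h .
\]
For fixed $n$, $j$ grows like $\log(1/h)$. So Lemma~\ref{lem:N} applies with $\beta=\frac14$.
\end{exmp}

In the last two examples $d=m=1$ and $g(y)=\sqrt{c^2+y^2}$ with $0<c<T$.

\begin{exmp}[(T) cannot be omitted]\label{ex:twist}
Let $H=(2+\tanh x)|p|$. Then $\partial_xH$ is continuous, but even in $p$. For the control problem with $b=(2+\tanh x)u$, $|u|\le1$ and $\phi=0$, the value is
\[
E_t\Big[g\Big(|y|+\int_t^T(2+\tanh X(s))\,ds\Big)\Big].
\]
It has a kink at $y=0$ for every $t<T$. By Proposition~\ref{prop:ver} there is no classical solution, whatever $X$ is.
\end{exmp}

\begin{exmp}[(N) cannot be omitted]\label{ex:markov}
Let $dX=-\alpha X\,dt+dW_1$ with $X(0)=0$ and $\alpha\ge0$. Put $\zeta(t,x,y)=(T-t)\arctan x\,\arctan y$ and
\[
H(t,x,y,p)=\sqrt{1+(p-\partial_y\zeta)^2}-\big(\partial_t-\alpha x\,\partial_x+\tfrac12\partial_x^2\big)\zeta .
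\]
This Hamiltonian is smooth and globally Lipschitz. It satisfies (T), because $\partial_x\partial_y\zeta>0$ for $t<T$.

Suppose that $J$ is a classical solution. By It\^o's formula, $J(t,y)-\zeta(t,X(t),y)$ is a classical solution for the Hamiltonian $\sqrt{1+p^2}$. By Proposition~\ref{prop:ver} and Jensen's inequality it equals
\[
\max_{|u|\le1}\Big((T-t)\sqrt{1-u^2}+g(y+(T-t)u)\Big).
\]
For $y=0$ and $T-t>c$, the point $u=0$ is a strict local minimum. Hence there are two maximizers $\pm u^*\ne0$, at which $g'$ takes opposite nonzero values. The maximum therefore has a kink at $y=0$, which is a contradiction.
\end{exmp}

\end{document}
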